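# Quasi-association of Hilbertian regression data and the choice of basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-association of Hilbertian data is defined relative to an orthonormal basis. We ask which regression models keep this property when the basis of the regressor space is changed. For nondegenerate Gaussian or autoregressive regressors with conditionally independent responses, they are exactly the monotone single-index models with Gaussian regressor. For any other such model the admissible bases form a meagre set, and an admissible basis with finite covariance coefficients is spoiled by an arbitrarily small rotation of finitely many vectors. For smooth regression functions, the monotone single-index structure is forced without any model for the regressor. We also show that the existence of one admissible basis can depend on whether the autoregression operator has a single dominant eigenvalue.

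## 1. Introduction

Regression on an infinite dimensional variable is often studied for dependent samples (see Bosq, 2000, and Ferraty and Vieu, 2006). Douge (2018) studied the asymptotic normality of the kernel estimator when the regressor is Hilbertian and the data are quasi-associated. This dependence hypothesis has since been used for conditional distributions (Daoudi and Mechab, 2019) and for single-index regression (Bouzebda et al., 2022).

The hypothesis refers to an orthonormal basis, whereas the regression function and its kernel estimator do not. In this paper we determine what the hypothesis says about the regression model when it is required to survive a change of basis, even a very small one. The answer is that it restricts the shape of the regression function, which must be a monotone function of one linear functional.

Quasi-association is due to Bulinski and Suquet (2001). As in Bulinski and Shashkin (2007), the Lipschitz modulus of $f:\mathbb R^n\to\mathbb R$ is taken for the $\ell^1$ norm:
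$$\mathrm{Lip}(f)=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\sum_k|x_k-y_k|}.$$
The definition in Douge (2018) leaves the norm on $\mathbb R^n$ unspecified. Our necessary conditions are proved for the $\ell^1$ norm only.

**Definition 1.1.** A sequence $(W_i)$ of square integrable vectors of $\mathbb R^d$ is *quasi-associated* if
$$\big|\mathrm{Cov}\big(f(W_i,i\in I),g(W_j,j\in J)\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l=1}^d|\mathrm{Cov}(W_i^k,W_j^l)| \tag{1}$$
whenever $I,J$ are finite and disjoint and $f,g$ are bounded Lipschitz functions.

By truncation, (1) extends to unbounded Lipschitz functions. By smoothing, it suffices to check it for $C^1$ functions. It is preserved under $L^2$ limits.

Throughout, $\mathcal H$ is a real separable Hilbert space of infinite dimension. The sequence $(X_i,Y_i)_{i\in\mathbb Z}$ is strictly stationary in $\mathcal E=\mathcal H\times\mathbb R$, with $\mathrm EX_0=0$ and $\mathrm E(\|X_0\|^2+Y_0^2)<\infty$. We write $X_i^w=\langle X_i,w\rangle$ and $r(x)=\mathrm E(Y_0\mid X_0=x)$.

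Douge (2010, 2018) calls a Hilbertian sequence quasi-associated with respect to a basis if, for every $d$, its first $d$ coordinates satisfy Definition 1.1. All bases below are orthonormal. The bases of $\mathcal E$ relevant to regression consist of a basis of $\mathcal H$ with the response direction inserted at some position.

**Definition 1.2.** A basis $\mathbf e=(e_k)_{k\ge1}$ of $\mathcal H$ is *admissible* if there is $d_0\ge0$ such that $(X_i^{e_1},\dots,X_i^{e_d})_i$ is quasi-associated for $1\le d\le d_0$ and $(X_i^{e_1},\dots,X_i^{e_d},Y_i)_i$ is quasi-associated for $d\ge d_0$.

The dependence is then measured by
$$\lambda_{ij}(\mathbf e)=\sum_{k,l}|\mathrm{Cov}(X_i^{e_k},X_j^{e_l})|+\sum_k|\mathrm{Cov}(X_i^{e_k},Y_j)|+\sum_l|\mathrm{Cov}(Y_i,X_j^{e_l})|+|\mathrm{Cov}(Y_i,Y_j)|.$$
We use the same notation for any finite or countable family of vectors.

A basis $\mathbf e'$ is a *finite rotation* of $\mathbf e$ if $e'_k=e_k$ for all but finitely many $k$. Its *size* is $(\sum_k\|e_k'-e_k\|^2)^{1/2}$. The set of all bases is a $G_\delta$ subset of $\mathcal H^{\mathbb N}$, hence a Baire space for the product topology.

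**Definition 1.3.** The sequence $(X_i,Y_i)$ is *stably quasi-associated* if at least one of the following holds.

* (S1) There are $\delta>0$ and a basis $\mathbf e$, with $\lambda_{ij}(\mathbf e)<\infty$ for $i\ne j$, such that all finite rotations of $\mathbf e$ of size less than $\delta$ are admissible.
* (S2) The set of admissible bases is not meagre.

The closest earlier result known to us is the theorem of Shashkin (2002) that Gaussian systems are quasi-associated. It implies that a Gaussian Hilbertian sequence is quasi-associated in every basis. We know of no earlier converse, and of no earlier restriction on $r$ deduced from quasi-association. In Bouzebda et al. (2022), for instance, the single-index structure is a separate assumption.

## 2. Assumptions and main results

Let $\mathcal L$ be the closure of $\{X_0^w:w\in\mathcal H\}$ in $L^2$. For $\ell=\lim_nX_0^{w_n}\in\mathcal L$, put $\ell_i=\lim_nX_i^{w_n}$. We use three sets of assumptions, one for each theorem.

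**Assumptions**

**A1**

(i) For some lag $s\neq0$, we have $\mathrm E(Y_0\mid X_0,X_s)=r(X_0)$, and the operator $C_su=\mathrm E(X_s^uX_0)$ has infinite rank. We denote by $\Pi$ the orthogonal projection on the closure of its range.

(ii) The function $r$ is of class $C^1$ on $\mathcal H$, with bounded gradient.

(iii) $\Pi$ is the identity, and there is no open ball $O$ such that $\mathrm E(X_s\mid X_0)\mathbf 1_{\{X_0\in O\}}=0$ a.s.

**A2**

(i) $\dim\mathcal L=\infty$, and one of the following holds.

* $(X_i)$ is Gaussian and, for some $s\ne0$, no nonzero element of $\mathcal L$ is uncorrelated with $X_s$.
* $X_{i+1}=\rho X_i+\nu_{i+1}$, where $\rho$ is a bounded injective operator and $\nu_{i+1}$ is independent of $(X_j)_{j\le i}$. In this case we put $s=1$.

(ii) Given $(X_j)_{j\in\mathbb Z}$, the $Y_i$ are independent, and the conditional law of $Y_i$ depends only on $X_i$.

**A3**

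(i) $X_i=\sum_k\sqrt{\mu_k}\,\xi_i^k\phi_k$, where $\boldsymbol\phi=(\phi_k)$ is a basis, $\mu_k>0$ and $\sum_k\mu_k<\infty$. The sequences $(\xi_i^k)_i$ are independent, centred and Gaussian, with $\mathrm E\xi_i^k\xi_j^k=\rho_k^{|i-j|}$ and $1>|\rho_1|\ge|\rho_2|\ge\dots>0$.

(ii) $Y_i=r(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d., centred and independent of $(X_j)$, and $r$ is of class $C^1$ with a gradient of at most polynomial growth.

Assumption A1 imposes no model on the regressor. For $s<0$, the first part of A1(i) is the usual exogeneity of the errors. The remaining conditions on $(X_i)$ say that it is genuinely dependent. Some such condition is needed, because for i.i.d. data every basis is admissible, whatever $r$ is. Condition A1(iii) holds, for example, for the autoregression in A2(i) when $X_0$ has full support. Assumption A2 requires no regularity of $r$, and A3 is a special case of A2.

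**Theorem 2.1.** *Suppose that A1(i) and A1(ii) hold and that $(X_i,Y_i)$ is stably quasi-associated. Then there is $\beta\in\mathcal H$ such that*
$$\Pi\nabla r(X_0)\in\{t\beta:t\ge0\}\qquad\text{a.s. on }\{\mathrm E(X_s\mid X_0)\ne0\}.$$
*If A1(iii) also holds, there is a nondecreasing function $\psi$ such that*
$$r(x)=\psi(\langle\beta,x\rangle)\qquad\text{for all }x\in\mathcal H.$$

Under A2 the restriction applies to the whole conditional law, and it is also sufficient.

**Theorem 2.2.** *Under A2, the following are equivalent.*

(a) *Every basis of $\mathcal H$ is admissible.*

(b) *The sequence $(X_i,Y_i)$ is stably quasi-associated.*

(c) *The process $(X_i)$ is Gaussian, and $(X_i,Y_i)_i$ has the law of $\big(X_i,q(\ell_i,\omega_i)\big)_i$. Here $\ell\in\mathcal L$ has variance one, $q$ is a Borel function nondecreasing in its first argument, and the $\omega_i$ are i.i.d., uniform on $(0,1)$ and independent of $(X_j)$.*

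If the basis is also allowed to mix the regressor with the response, only the linear model remains.

**Corollary 2.3.** *Under A2, the sequence $(X_i,Y_i)$ is quasi-associated with respect to every basis of $\mathcal E$ if and only if $(X_i)$ is Gaussian and $Y_i=\ell_i+\varepsilon_i$, where $\ell\in\mathcal L$ and the $\varepsilon_i$ are i.i.d. and independent of $(X_j)$.*

Limit theorems under quasi-association need only one admissible basis. The last result concerns the existence of such a basis.

**Theorem 2.4.** *Suppose that A3 holds. Then $\lambda_{ij}(\mathbf e)=\mathcal O(|\rho_1|^{|i-j|})$ for every finite rotation $\mathbf e$ of $\boldsymbol\phi$. Moreover:*

(i) *If $|\rho_1|=|\rho_2|$, then, whatever $r$ is, every such $\mathbf e$ has admissible finite rotations of arbitrarily small size.*

(ii) *If $|\rho_1|>|\rho_2|$ and some basis of $\mathcal H$ is admissible, then the function $y\mapsto\mathrm E\big(\xi_0^1\mathbf 1_{\{Y_0>y\}}\big)$ does not change sign.*

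We do not claim that the condition in (ii) is sufficient.

As an example, take $Y_i=(\xi_i^1)^3-3\xi_i^1+\varepsilon_i$ with standard normal errors. Then $\mathrm E(\xi_0^1Y_0)=0$ and $\mathrm E(\xi_0^1Y_0^3)=324$. The function in (ii) therefore has integral zero and is not identically zero. Hence no basis is admissible when $|\rho_1|>|\rho_2|$.

In this example $r(X_0)$ is nonconstant and orthogonal to $\mathcal L$, so condition (c) of Theorem 2.2 fails. When $|\rho_1|=|\rho_2|$, the admissible bases are thus meagre. Among the finite rotations of $\boldsymbol\phi$, the admissible and the inadmissible ones are then both dense.

## 3. Proofs

We begin with a construction and four lemmas. The construction is a small rotation after which prescribed vectors, however long, are nearly sums of basis vectors. This is useful because a sum of coordinates has Lipschitz modulus one.

Fix a basis $\mathbf e$, an integer $m$, vectors $v_1,\dots,v_p$ in $\mathcal H_1=\mathrm{span}(e_1,\dots,e_m)$, and an integer $N$ such that
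$$\theta^2:=N^{-1}\sum_a\|v_a\|^2<1.$$
Let $B_1,\dots,B_p\subset\{m+1,m+2,\dots\}$ be disjoint blocks of $N$ indices each. Put $n_a=N^{-1/2}\sum_{k\in B_a}e_k$ and $\mathcal H_2=\mathrm{span}(n_1,\dots,n_p)$. Define $V:\mathcal H_2\to\mathcal H_1$ by $Vn_a=N^{-1/2}v_a$. Let $Q$ be the identity on $(\mathcal H_1\oplus\mathcal H_2)^\perp$, and on $\mathcal H_1\oplus\mathcal H_2$ let it be the Halmos dilation
$$Q=\begin{pmatrix}D&V\\-V^*&D'\end{pmatrix},\qquad D=(I-VV^*)^{1/2},\quad D'=(I-V^*V)^{1/2}. \tag{2}$$
Since $DV=VD'$, the operator $Q$ is orthogonal. In Hilbert–Schmidt norm, $V$ has norm $\theta$, while $D-I$ and $D'-I$ have norm at most $\theta^2$. Thus $e_k'=Qe_k$ defines a finite rotation of $\mathbf e$ of size at most $2\theta$.

Only the vectors with $k\le m$ or $k\in\bigcup_aB_a$ move, and
$$e'_k=De_k+z_k\quad(k\le m),\qquad e_k'=v_a/N+z_k\quad(k\in B_a), \tag{3}$$
where $\|z_k\|\le1$ and $z_k\in\mathrm{span}\{e_l:l\in\bigcup_aB_a\}$. The operator $D$ does not depend on the position of the blocks.

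**Lemma 3.1.** *Suppose that $(X_i,Y_i)$ is stably quasi-associated, and let $s\ne0$. There is a finite or countable family $\mathbf a=(a_k)$ in $\mathcal H$ such that*
$$\begin{aligned}\Big|\mathrm{Cov}\Big(&f(X_0^{v_1},\dots,X_0^{v_p},Y_0)+\sum_k\sigma_kX_0^{a_k},\ g(X_s^{v_1},\dots,X_s^{v_p},Y_s)+\sum_k\sigma'_kX_s^{a_k}\Big)\Big|\\&\le\lambda_{0s}(v_1,\dots,v_p,\mathbf a)<\infty\end{aligned} \tag{4}$$
*for all $v_1,\dots,v_p\in\mathcal H$, all $f,g$ with Lipschitz modulus at most one, and all finitely supported sequences $\sigma,\sigma'$ with values in $[-1,1]$.*

**Proof.** If $w_n\to w$ weakly, then $X_i^{w_n}\to X_i^w$ in $L^2$, by dominated convergence.

Assume (S1) and take $\mathbf a=\mathbf e$. The numbers $c_k=\sum_l|\mathrm{Cov}(X_0^{e_k},X_s^{e_l})|$ are summable, and
$$\sum_l|\mathrm{Cov}(X_0^w,X_s^{e_l})|\le\sum_kc_k|\langle w,e_k\rangle|.$$
The left-hand side is therefore a finite seminorm in $w$, continuous along weakly convergent sequences. The same is true with the times $0$ and $s$ exchanged. In particular, the bound in (4) is finite and both sides are continuous in $v_1,\dots,v_p$. We may thus assume that these vectors lie in $\mathcal H_1$, with $m$ so large that $\sigma_k=\sigma_k'=0$ for $k>m$.

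For large $N$ we have $2\theta<\delta$, so the basis $\mathbf e'$ given by (2) is admissible. Apply (1) in this basis, with $I=\{0\}$, $J=\{s\}$ and $d$ large, to the function
$$(x,y)\mapsto f\Big(\sum_{k\in B_1}x_k,\dots,\sum_{k\in B_p}x_k,y\Big)+\sum_{k\le m}\sigma_kx_k$$
and to its analogue for $g$ and $\sigma'$. Both have Lipschitz modulus at most one, so the covariance is bounded in absolute value by $\lambda_{0s}(\mathbf e')$.

Keep $N$ fixed and move the blocks to infinity. The $m+pN$ vectors $z_k$ in (3) tend weakly to zero. Also, $N$ copies of $v_a/N$ contribute to $\lambda_{0s}$ exactly as one copy of $v_a$ does. By the continuity just noted, we obtain (4) with $\mathbf a$ replaced by $(De_1,\dots,De_m,e_{m+1},\dots)$. Finally, let $N\to\infty$, so that $D\to I$.

Now assume (S2). Let $\mathcal A_n$ be the set of bases for which $(X_i^{e_1},\dots,X_i^{e_d},Y_i)_i$ is quasi-associated for all $d\ge n$. These sets are closed and increasing, and they cover the admissible bases. One of them therefore has an interior point $\mathbf e$. After increasing $n$, there is $\delta>0$ such that $\mathcal A_n$ contains every basis whose first $n$ vectors are within $\delta$ of $e_1,\dots,e_n$.

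Take $\mathbf a=(e_1,\dots,e_n)$. Use (2) with $m\ge n$ and $2\theta<\delta$, and reorder $\mathbf e'$ so that the vectors of the blocks directly follow the first $n$ vectors. The reordered basis belongs to $\mathcal A_n$. Apply (1) with $d=n+pN$ and take the same limits as before. ∎

**Lemma 3.2.** *Suppose that $(X_i,Y_i)$ is stably quasi-associated, and let $s\ne0$. For all $v_1,\dots,v_p\in\mathcal H$ and all $f,g$ with Lipschitz modulus at most one,*
$$\big|\mathrm{Cov}\big(f(X_0^{v_1},\dots,X_0^{v_p}),g(X_s^{v_1},\dots,X_s^{v_p})\big)\big|\le\sum_{a,b}|\mathrm{Cov}(X_0^{v_a},X_s^{v_b})|. \tag{5}$$
*Moreover, let $F(x_1,\dots,x_p,y)$ be Lipschitz with constant $L_a$ in $x_a$ and $L_0$ in $y$. For all $u,w_1,\dots,w_p\in\mathcal H$,*
$$\big|\mathrm E\big[X_s^uF(X_0^{w_1},\dots,X_0^{w_p},Y_0)\big]\big|\le\sum_{a=1}^pL_a|\mathrm E(X_s^uX_0^{w_a})|+L_0|\mathrm E(X_s^uY_0)|. \tag{6}$$

**Proof.** For (5), apply (4) to the vectors $Mv_a$ and the functions $Mf(\cdot/M)$ and $Mg(\cdot/M)$, with $\sigma=\sigma'=0$. Divide by $M^2$ and let $M\to\infty$.

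For (6), we may assume that all the constants are positive and then, by rescaling $F$ and the $w_a$, that they equal one. Write $F_0=F(X_0^{w_1},\dots,X_0^{w_p},Y_0)$. Let $(W_i^\alpha)_\alpha$ list the variables $X_i^{w_1},\dots,X_i^{w_p},Y_i,X_i^{a_1},X_i^{a_2},\dots$. Choose $\sigma_0=\pm1$ with $\sigma_0\mathrm{Cov}(X_0^u,X_s^u)\ge0$.

Inequality (4), for the vectors $w_1,\dots,w_p,Mu$, bounds the covariance of
$$M\sigma_0X_0^u\pm F_0+\sum_k\sigma_kX_0^{a_k}\qquad\text{and}\qquad MX_s^u+\sum_\alpha\sigma'_\alpha W_s^\alpha,$$
where $\sigma,\sigma'$ are finitely supported with values in $[-1,1]$. This covariance and its bound are quadratic polynomials in $M>0$ with the same leading coefficient. Comparing the coefficients of $M$ gives
$$\begin{aligned}\pm\mathrm{Cov}(F_0,X_s^u)&+\sum_k\sigma_k\mathrm{Cov}(X_0^{a_k},X_s^u)+\sigma_0\sum_\alpha\sigma'_\alpha\mathrm{Cov}(X_0^u,W_s^\alpha)\\&\le\sum_\alpha|\mathrm{Cov}(W_0^\alpha,X_s^u)|+\sum_\alpha|\mathrm{Cov}(X_0^u,W_s^\alpha)|.\end{aligned}$$
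Take the supremum over $\sigma,\sigma'$ and cancel the convergent series common to both sides. What remains is (6). ∎

We shall use the Gaussian covariance representation (see Bobkov et al., 2001). Let $G$ be a centred Gaussian vector with covariance $\Gamma$, let $G'$ be an independent copy, and put $G(t)=tG+\sqrt{1-t^2}\,G'$. For $C^1$ functions $F_1,F_2$ with gradients of at most polynomial growth,
$$\mathrm{Cov}(F_1(G),F_2(G))=\int_0^1\mathrm E\big\langle\Gamma\nabla F_1(G),\nabla F_2(G(t))\big\rangle\,dt. \tag{7}$$
The formula extends to Hilbert spaces by finite dimensional projection and dominated convergence. It yields the following variant of the theorem of Shashkin (2002).

**Lemma 3.3.** *Let $(G_i)$ be a centred stationary Gaussian sequence in $\mathbb R^d$, and let $(\omega_i)$ be i.i.d. and independent of it. Suppose that each $W_i^k=\psi_k(G_i^k,\omega_i)$ is square integrable, where $\psi_k$ is Borel and nondecreasing in its first argument. Then $(W_i)$ is quasi-associated.*

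**Proof.** If $G_0^k=0$ a.s., replace $\psi_k(t,\omega)$ by $\psi_k(0,\omega)$. By truncation, convolution in $t$ and passage to $L^2$ limits, we may assume that each $\psi_k$ is bounded and has a bounded continuous derivative $\psi_k'\ge0$ in $t$.

Let $f,g$ be $C^1$ functions of $(W_i)_{i\in I}$ and $(W_j)_{j\in J}$ respectively, with partial derivatives bounded by one. Their conditional means given $(\omega_i)$ are independent, since $I\cap J=\emptyset$. Applying (7) conditionally on $(\omega_i)$, we get
$$|\mathrm{Cov}(f,g)|\le\sum_{i\in I,\,j\in J}\sum_{k,l}|\mathrm{Cov}(G_i^k,G_j^l)|\int_0^1\mathrm E\big[\psi_k'(G_i^k,\omega_i)\,\psi_l'(G_j^l(t),\omega_j)\big]dt.$$
By (7) again, each term equals $|\mathrm{Cov}(W_i^k,W_j^l)|$. ∎

The first part of the next lemma is the argument behind the characterisation of spherical laws by Eaton (1986); see also Hardin (1982).

**Lemma 3.4.** *Let $\mathcal M$ be an infinite dimensional closed subspace of $\mathcal L$, and let $R$ be a bounded complex random variable. Suppose that $\mathrm E(R\zeta e^{\mathrm i\xi})=0$ for all orthogonal $\xi,\zeta\in\mathcal M$. Then, for $\xi\in\mathcal M$, the quantity $\mathrm E(Re^{\mathrm i\xi})$ depends only on $\|\xi\|_2$. If $\mathcal M$ is Gaussian, it equals $\mathrm ER\;\mathrm Ee^{\mathrm i\xi}$.*

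**Proof.** Along a great circle $\xi_t$ of a sphere centred at the origin, the velocity is orthogonal to $\xi_t$. Hence $\mathrm E(Re^{\mathrm i\xi_t})$ has derivative zero.

In the Gaussian case, take orthogonal $\xi_1,\xi_2,\dots\in\mathcal M$ with the same norm as $\xi$. They are i.i.d., so
$$\mathrm E(Re^{\mathrm i\xi})=\mathrm E\Big(R\,\frac1n\sum_{k\le n}e^{\mathrm i\xi_k}\Big)\longrightarrow\mathrm ER\;\mathrm Ee^{\mathrm i\xi}.\qquad∎$$

**Proof of Theorem 2.1.** Call *test function* any $G(x)=g(\langle x,w_1\rangle,\dots,\langle x,w_p\rangle)$ with $g\in C_c^\infty(\mathbb R^p)$ and $|g|\le1$. The total variation of a finite signed Borel measure on $\mathcal H$ is the supremum of its integrals against test functions. This remains true if the $w_a$ are restricted to initial segments of one complete orthogonal system.

We first construct an analogue, for two different times, of the zero-bias distribution of Goldstein and Reinert (2005). We then show that the directional derivatives of $r$ have constant sign under it.

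*An integration by parts formula.* Since $\mathrm E(X_s^uX_0^w)=\langle C_su,w\rangle$, inequality (6) gives
$$\mathrm E\big(X_s^ue^{\mathrm iX_0^w}\big)=0\qquad\text{whenever }\langle C_su,w\rangle=0. \tag{8}$$
Fix $u$ with $v=C_su\ne0$. Put $\tau(x)=\langle x,v\rangle/\|v\|^2$ and $x^\circ=x-\tau(x)v$. By (8), $\mathrm E(X_s^u\mid X_0^\circ)=0$. Define a finite signed measure $\pi_u$ by
$$\int G\,d\pi_u=\mathrm E\Big[X_s^u\int_0^{\tau(X_0)}G(X_0^\circ+tv)\,dt\Big].$$
Its total mass is $\mathrm E(X_s^u\tau(X_0))=1$.

Let $G$ be a test function with $w_1=v/\|v\|^2$ and $w_2,\dots,w_p\perp v$. The inner integral is then a Lipschitz function of $(X_0^{w_1},\dots,X_0^{w_p})$, with constant at most one in the first variable. By (6), $|\int G\,d\pi_u|\le1$. Thus $\pi_u$ has mass one and total variation at most one, so it is a probability measure.

By the fundamental theorem of calculus and the identity $\mathrm E(X_s^u\mid X_0^\circ)=0$,
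$$\mathrm E\big(X_s^uF(X_0)\big)=\int\langle\nabla F,C_su\rangle\,d\pi_u \tag{9}$$
for every $C^1$ function $F$ of at most linear growth such that $\langle\nabla F,C_su\rangle$ is bounded.

The measure $\pi_u$ does not depend on $u$. Indeed, let $v'=C_su'\neq0$, and apply (8) to $\langle w,v'\rangle u-\langle w,v\rangle u'$. With (9), this gives
$$\langle w,v\rangle\langle w,v'\rangle\big(\hat\pi_u(w)-\hat\pi_{u'}(w)\big)=0\qquad\text{for all }w,$$
where the hat denotes the characteristic function. By continuity, $\hat\pi_u=\hat\pi_{u'}$. Write $\pi$ for the common measure. Formula (9) holds with $\pi$ also when $C_su=0$, since then $\mathrm E(X_s^u\mid X_0)=0$ by (8).

*The sign of the derivatives.* Put $\beta=\int\Pi\nabla r\,d\pi$. By A1(i) and (9), $\mathrm E(X_s^uY_0)=\langle\beta,C_su\rangle$.

Let $G$ be a test function, and let $v=C_su$ be orthogonal to $w_1,\dots,w_p$. Apply (6) to the product of $g$ and a truncation of $y$, and then remove the truncation. This gives
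$$|\mathrm E(X_s^uG(X_0)Y_0)|\le|\langle\beta,v\rangle|.$$
By A1(i) we may replace $Y_0$ by $r(X_0)$. Since $G$ is constant in the direction $v$, formula (9) for $F=Gr$ yields
$$\Big|\int G\,\langle\nabla r,v\rangle\,d\pi\Big|\le|\langle\beta,v\rangle|. \tag{10}$$
A dense linear subspace meets each closed subspace of finite codimension in a dense subset of the latter. Hence (10) holds for every $v\in\Pi\mathcal H$ orthogonal to $w_1,\dots,w_p$.

The infinite rank of $C_s$ allows us to drop the orthogonality. Given any $v\in\Pi\mathcal H$, choose an orthonormal sequence $(z_n)$ in $\Pi\mathcal H$, orthogonal to $v,w_1,\dots,w_p$. The vector $v+z_n$ is orthogonal to all the vectors $w_a-\langle w_a,v\rangle z_n$, so (10) applies to these modified vectors. Since $z_n\to0$ weakly and $\nabla r$ is bounded, dominated convergence gives (10) for the original $v$ and $G$. Taking the supremum over $G$, we obtain
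$$\int|\langle\nabla r,v\rangle|\,d\pi\le|\langle\beta,v\rangle|=\Big|\int\langle\nabla r,v\rangle\,d\pi\Big|,\qquad v\in\Pi\mathcal H.$$
For $v\perp\beta$ the integrand vanishes $\pi$-a.e. For $v=\beta$ we get $\langle\nabla r,\beta\rangle\ge0$ $\pi$-a.e. By continuity, $\Pi\nabla r(x)$ is a nonnegative multiple of $\beta$ at every point of the support of $\pi$.

*The support of $\pi$.* Let $O$ be an open ball, with centre $x_0$ and radius $t$, such that $\pi(O)=0$. Apply (9) to
$$F(x)=(t^2-\|x-x_0\|^2)_+^2\,e^{\mathrm i\langle x,w\rangle}.$$
We get $\mathrm E(X_s^uF(X_0))=0$ for all $u,w$. Hence $\mathrm E(X_s\mid X_0)=0$ a.s. on $\{X_0\in O\}$. The complement of the support of $\pi$ is a countable union of such balls, which proves the first assertion.

Under A1(iii) the support is $\mathcal H$ and $\Pi=I$. Then $\nabla r$ is everywhere a nonnegative multiple of $\beta$, which proves the second assertion. ∎

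**Proof of Theorem 2.2.** The implication (a)⇒(b) follows from Baire's theorem. The implication (c)⇒(a) follows from Lemma 3.3, applied to $G_i=(X_i^{e_1},\dots,X_i^{e_d},\ell_i)$. We now assume (b) and prove (c).

In both cases of A2(i), the variable $Tu:=\mathrm E(X_s^u\mid X_0)$ belongs to $\mathcal L$. By A2(ii), it also equals $\mathrm E(X_s^u\mid X_0,Y_0)$.

The range of $T$ is dense in $\mathcal L$. In the Gaussian case this is the assumption. In the autoregressive case, an element $\xi\in\mathcal L$ orthogonal to the range satisfies $\rho\,\mathrm E(\xi X_0)=0$. Hence $\mathrm E(\xi X_0)=0$ and $\xi=0$.

We claim that
$$|\mathrm E[\zeta F(\xi,Y_0)]|\le L_0|\mathrm E(\zeta Y_0)|\qquad\text{for all orthogonal }\xi,\zeta\in\mathcal L, \tag{11}$$
whenever $F$ is Lipschitz, with constant $L_0$ in its second variable. To see this, let $\zeta\ne0$ and choose $Tu_n\to\zeta$ and $X_0^{w_n}\to\xi$ in $L^2$. Fix $w^*$ with $\mathrm E(\zeta X_0^{w^*})\ne0$. By adding to $w_n$ a multiple of $w^*$ that tends to zero, we can arrange that $X_0^{w_n}\perp Tu_n$ for large $n$. Then (6) applies, and (11) follows in the limit.

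*Proof that the regressor is Gaussian.* Only the autoregressive case needs an argument. By (11) and Lemma 3.4 with $R=1$, the quantity $\mathrm Ee^{\mathrm i\xi}$ depends only on $\|\xi\|_2$.

Schoenberg (1938) proved that if $x\mapsto\Phi(\|x\|_2)$ is a characteristic function on $\mathbb R^n$ for every $n$, then $\Phi(t)=\mathrm Ee^{-St^2/2}$ for some random variable $S\ge0$. (See Boente et al., 2014, for the corresponding description of elliptical functional data.) Thus
$$\mathrm Ee^{\mathrm i\xi}=\mathrm Ee^{-S\|\xi\|_2^2/2},\qquad\xi\in\mathcal L. \tag{12}$$
We show that $S$ is constant.

Choose $u$ with $t:=\|Tu\|_2^2>0$, small enough that $\mathrm Ee^{\mathrm i\langle\nu_1,u\rangle}\ne0$. Put $w_0=u$. Choose $w_1,w_2,\dots$ successively so that
$$\mathrm{Var}\,X_0^{w_a}=1\quad(a\ge1),\qquad\mathrm{Cov}(X_0^{w_a},X_1^{w_b})=0\quad(a,b\ge0,\ a\ne b).$$
This is possible because each step imposes finitely many linear conditions and $\dim\mathcal L=\infty$.

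We have $X_1^u=Tu+\langle\nu_1,u\rangle$, and $X_0^{w_a}\perp Tu$ for $a\ge1$. So (12) gives
$$\mathrm{Cov}\big(\cos X_0^{w_a},e^{\mathrm iX_1^u}\big)=\mathrm Ee^{\mathrm i\langle\nu_1,u\rangle}\;\mathrm{Cov}\big(e^{-S/2},e^{-tS/2}\big)=:\Delta,\qquad a\ge1.$$
Apply (5) to the vectors $u,Mw_1/n,\dots,Mw_n/n$, with
$$f(x)=\frac Mn\sum_{a=1}^n\cos\frac{nx_a}M,\qquad g(x)=\cos x_0\ \text{ or }\ \sin x_0.$$
We obtain
$$M|\Delta|\le2\big(|\mathrm{Cov}(X_0^u,X_1^u)|+M^2/n\big).$$
Letting $n\to\infty$ and then $M\to\infty$ gives $\Delta=0$. Two bounded strictly decreasing functions of $S$ are uncorrelated only if $S$ is constant. Hence $X_0$ is Gaussian.

The characteristic function of $\nu_1$ is the quotient of those of $X_1$ and $\rho X_0$. So $\nu_1$ is Gaussian, and therefore so is the whole process.

*Proof that there is a single index.* Write the orthogonal projection of $Y_0$ on $\mathcal L$ as $c\ell$, with $c\ge0$ and $\|\ell\|_2=1$. Let $\mathcal M$ be the orthogonal complement of $\ell$ in $\mathcal L$. For $\zeta\in\mathcal M$ the right-hand side of (11) vanishes. Lemma 3.4 therefore applies to $\mathcal M$ and $R=e^{\mathrm i(a\ell+bY_0)}$, for all real $a,b$.

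It follows that $\mathcal M$ is independent of $(\ell,Y_0)$. Since $\ell$ and $\mathcal M$ generate $\sigma(X_0)$ up to null sets, the law of $Y_0$ given $X_0$ is its law given $\ell$. We denote by $\kappa_t$ the law of $Y_0$ given $\ell=t$.

*Proof of monotonicity.* Let $h$ be bounded, nondecreasing and 1-Lipschitz, and let $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$. The function $F(x,y)=y-\chi(x)h(y)$ is Lipschitz, with constant at most one in $y$. Fix a unit vector $\eta\in\mathcal M$. For $0\le\alpha\le\pi/2$, put
$$\xi_\alpha=\ell\cos\alpha+\eta\sin\alpha,\qquad\zeta_\alpha=\ell\sin\alpha-\eta\cos\alpha.$$
These variables are orthogonal, and $\mathrm E(\zeta_\alpha Y_0)=c\sin\alpha\ge0$. Hence (11) gives
$$\Psi(\alpha):=\mathrm E[\zeta_\alpha\chi(\xi_\alpha)h(Y_0)]\ge0.$$
Since $\eta$ is independent of $(\ell,Y_0)$, we have $\Psi(0)=0$. With $\gamma$ the standard normal density, it follows that
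$$0\le\Psi'(0)=\mathrm E\big[(\ell\chi(\ell)-\eta^2\chi'(\ell))h(Y_0)\big]=-\int(\chi\gamma)'(t)\Big(\int h\,d\kappa_t\Big)dt.$$
Thus $t\mapsto\int h\,d\kappa_t$ has a nonnegative distributional derivative, and agrees a.e. with a nondecreasing function.

Apply this to $h(y)=\min(\max(y,a),b)$ for all rationals $a<b$. The laws $\kappa_t$ are then stochastically nondecreasing in $t$ on a Borel set of full Lebesgue measure. For $t$ in this set, let $q(t,\cdot)$ be the quantile function of $\kappa_t$. For other $t$, take the limit from the right along this set. By A2(ii), this function $q$ gives the representation in (c). ∎

**Proof of Corollary 2.3.** In the linear model, the coordinate of $(X_i,Y_i)$ along $(w,t)\in\mathcal E$ is $(X_i^w+t\ell_i)+t\varepsilon_i$. Sufficiency therefore follows from Lemma 3.3.

Conversely, suppose that the sequence is quasi-associated in every basis of $\mathcal E$. We may assume $\mathrm EY_0=0$. By Theorem 2.2, $(X_i)$ is Gaussian. Apply Lemma 3.2 to the $\mathcal E$-valued regressor $(X_i,Y_i)$, with response zero. It gives
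$$\mathrm E\big(Tu\;e^{\mathrm i(X_0^w+tY_0)}\big)=0\qquad\text{whenever }Tu\perp X_0^w+tY_0.$$
Let $\ell$ be the projection of $Y_0$ on $\mathcal L$, and put $\varepsilon_i=Y_i-\ell_i$. The approximation used for (11), now with $X_0^{w_n}\to\xi-t\ell$, shows that
$$\mathrm E\big(\zeta e^{\mathrm i(\xi+t\varepsilon_0)}\big)=0\qquad\text{for all orthogonal }\xi,\zeta\in\mathcal L.$$
By Lemma 3.4, $\varepsilon_0$ is independent of $X_0$. By A2(ii), the $\varepsilon_i$ are then i.i.d. and independent of $(X_j)$. ∎

**Proof of Theorem 2.4.** Put $|w|_\infty=\sup_k|\langle w,\phi_k\rangle|$. For $n\ge1$, define
$$b_n(w,u)=\rho_1^{-n}\,\mathrm{Cov}(X_0^w,X_n^u)=\sum_k\mu_k(\rho_k/\rho_1)^n\langle w,\phi_k\rangle\langle u,\phi_k\rangle.$$
This form is symmetric, and
$$|b_n(w,u)|\le|w|_\infty|u|_\infty\sum_k\mu_k. \tag{13}$$
Let $\mathbf e$ be a finite rotation of $\boldsymbol\phi$, and choose $m\ge2$ with $e_k=\phi_k$ for $k>m$. Every finite sum $x=\sum_k\sigma_ke_k$ with $|\sigma_k|\le1$ satisfies $|x|_\infty\le\sqrt m$.

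Outside its first $m\times m$ block, the matrix $(b_n(e_k,e_l))$ is diagonal, with entries bounded by $\mu_k$. By (7),
$$\mathrm{Cov}(X_0^w,Y_{\pm n})=\rho_1^n\,b_n(w,\mathrm E\nabla r(X_0)),\qquad|\mathrm{Cov}(Y_0,Y_n)|\le|\rho_1|^n\,\mathrm E\|\nabla r(X_0)\|^2\sum_k\mu_k.$$
Together with (13), these facts give $\lambda_{ij}(\mathbf e)=\mathcal O(|\rho_1|^{|i-j|})$.

*Proof of (i).* Take
$$v_1=\phi_1/\sqrt{\mu_1},\qquad v_2=\phi_2/\sqrt{\mu_2},\qquad v_3=v_1+v_2,\qquad v_4=v_1-v_2,$$
and put $A_n=\sum_{a,b=1}^4|b_n(v_a,v_b)|$. With $\epsilon_n=(\rho_2/\rho_1)^n=\pm1$, we have
$$b_n(v_1,v_3)=b_n(v_1,v_4)=1,\qquad b_n(v_2,v_3)=-b_n(v_2,v_4)=\epsilon_n.$$
These four entries contribute $4$ to $A_n$. On the other hand,
$$|\sigma_1(\sigma_3'+\sigma_4')+\epsilon_n\sigma_2(\sigma_3'-\sigma_4')|\le2\qquad\text{for }\sigma,\sigma'\in[-1,1]^4.$$
Hence, for all such $\sigma,\sigma'$ and all $n$,
$$\Big|b_n\Big(\sum_a\sigma_av_a,\sum_b\sigma'_bv_b\Big)\Big|\le A_n-2. \tag{14}$$
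We amplify this gap until it absorbs the contribution of the response.

Apply construction (2) to $\mathbf e$ and the vectors $Mv_1,\dots,Mv_4$, where $M\ge1$. Let $x=\sum_k\sigma_ke_k$ be a finite sum with $|\sigma_k|\le1$, and let $\bar\sigma_a$ be the mean of the $\sigma_k$ over $B_a$. The projections of $x$ on $\mathcal H_1$ and $\mathcal H_2$ have norms at most $\sqrt m$ and $2\sqrt N$, and $V$ maps the second to $M\sum_a\bar\sigma_av_a$. Therefore
$$Qx=M\sum_a\bar\sigma_av_a+z,\qquad|z|_\infty\le\sqrt m+2\theta\sqrt m+2\theta^2\sqrt N\le\sqrt m+1, \tag{15}$$
provided that $N$ is large enough in terms of $M$.

Let $d_0=\max\bigcup_aB_a$ and $d\ge d_0$. Let $f,g$ be $C^1$ functions, with partial derivatives bounded by one, of the vectors $(X_i^{e_1'},\dots,X_i^{e_d'},Y_i)$ for $i\in I$ and $i\in J$ respectively. For fixed errors, the gradient of $f$ with respect to $X_i$ has the form $Qx+\sigma_0\nabla r(X_i)$, with $x$ as above and $|\sigma_0|\le1$. The same holds for $g$.

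As in Lemma 3.3, apply (7) conditionally on the errors. By (13), (14) and (15),
$$|\mathrm{Cov}(f,g)|\le\sum_{i\in I,\,j\in J}|\rho_1|^{|i-j|}\big(M^2(A_{|i-j|}-2)+KM\big),$$
where $K$ depends only on $m$, $(\mu_k)$ and $\mathrm E\|\nabla r(X_0)\|^2$. On the other hand, (13) and (15) give, after increasing $K$ if necessary,
$$\sum_{k,l\le d}|b_n(e_k',e_l')|\ge\sum_{a,b}\Big|b_n\Big(\sum_{k\in B_a}e_k',\sum_{l\in B_b}e_l'\Big)\Big|\ge M^2A_n-KM.$$
For $M\ge\max(1,K)$, these two bounds prove (1) for every $d\ge d_0$. For $d\le d_0$, the Gaussian sequence $(X_i^{e_1'},\dots,X_i^{e_d'})_i$ is quasi-associated by Lemma 3.3. So $\mathbf e'$ is admissible. Its size is at most $2\theta$, which tends to zero as $N\to\infty$.

*Proof of (ii).* Let $\mathbf e$ now be any admissible basis. Choose $d$ such that $W_i=(X_i^{e_1},\dots,X_i^{e_d},Y_i)$ is quasi-associated, and write $\xi=\xi_0^1$.

For Lipschitz functions $f,g$, expand $\mathrm E(f(W_0)\mid X_0)$ and $\mathrm E(g(W_0)\mid X_0)$ in products of normalised Hermite polynomials of the $\xi_0^k$. The product with multi-index $\alpha$ has autocorrelation $\prod_k\rho_k^{n\alpha_k}$ at lag $n$, and distinct products are uncorrelated at all lags. Hence
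$$\mathrm{Cov}(f(W_0),g(W_n))=\rho_1^n\,\mathrm E[\xi f(W_0)]\,\mathrm E[\xi g(W_0)]+\mathcal O\big(\max(\rho_1^2,|\rho_2|)^n\big).$$
Use this expansion on both sides of (1), with $g=f$. Dividing by $|\rho_1|^n$ and letting $n\to\infty$, we find
$$|\mathrm E[\xi f(W_0)]|\le\mathrm{Lip}(f)\Big(\sum_{k\le d}|\mathrm E(\xi X_0^{e_k})|+|\mathrm E(\xi Y_0)|\Big).$$
Take $f(x,y)=\sum_k\sigma_kx_k+h(y)$, where $\sigma_k$ is the sign of $\mathrm E(\xi X_0^{e_k})$ and $h$ is 1-Lipschitz. This gives $\mathrm E[\xi h(Y_0)]\le|\mathrm E(\xi Y_0)|$.

The function $H(y)=\mathrm E(\xi\mathbf 1_{\{Y_0>y\}})$ is integrable and right-continuous, and $\mathrm E[\xi h(Y_0)]=\int h'H$. Choosing $h'=\mathrm{sign}\,H$ yields $\int|H|\le|\int H|$. Hence $H$ does not change sign. ∎
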